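# Analysis of Quantized Adaptive Methods: Constant Bit-Width Preserves AdaGrad-Type Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers exploit the uneven spread of gradients across directions, and quantization noise can erase this structure. We study the problem in online convex learning with bounded adversarial gradients, memoryless workers, shared randomness, and a horizon at most doubly exponential in the dimension. We show that:

- (i) One unbiased fixed-length quantizer preserves the entire expected second-moment matrix of the gradients, up to a constant factor and added white noise. Apart from small terms, the noise level is given by a log-determinant of that matrix.
- (ii) A constant number of bits per coordinate therefore preserves every regret bound of AdaGrad type, up to a constant factor and an additive term independent of the horizon. This covers diagonal AdaGrad, full-matrix AdaGrad and one-sided Shampoo.
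- (iii) In high dimension, the noise level is optimal among unbiased protocols for every spectrum, up to a logarithmic number of bits per coordinate.

The general protocol takes exponential time at the server. For diagonal AdaGrad we also give a linear-time 4-bit quantizer.

## 1 Introduction

In distributed learning, workers quantize gradients to save communication. The server often passes them to an adaptive optimizer, which builds its preconditioner from their second moments. Quantization thus affects both the step and the geometry in which the step is taken.

Hou et al. (2019) analyzed this combination for weight-quantized networks. In their bounds, gradient quantization slows learning by a factor that grows with the dimension $d$. Clipping removes this dependence, but the proof assumes gradients distributed as $\mathcal N(0,\sigma^2I)$, and clipping adds an error that does not vanish. Isotropic gradients are also the case in which a preconditioner has nothing to learn. This leaves open whether a few bits can retain the benefit of adaptivity on arbitrary gradients.

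Existing guarantees do not settle the question. QSGD (Alistarh et al., 2017) preserves the expected squared norm up to a constant with $O(d)$ bits, but this controls only the trace of the second-moment matrix. Natural compression (Horváth et al., 2022) preserves its diagonal by sending a full exponent for each coordinate. Zhang et al. (2025) show the value of "multiplicative" quantization, which only rescales the matrix, but take this property as an assumption. The lower bounds of Mayekar & Tyagi (2020), Barnes et al. (2019, Gaussian location model) and Kim (2026) concern the loss from sending fewer than order $d$ bits.

In this paper, we determine how closely a fixed bit-width can approximate multiplicative quantization. For a positive semidefinite matrix $V$ and $\beta>0$, define the *water level*

$$\tau_\beta(V)=\inf\{s>0:\ \det(I+V/s)\le 4^{\beta d}\}.$$

Under the assumptions of Section 3.1, our main findings are:

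1. With $\beta+O(1+\log\beta)$ bits per coordinate, the expected second-moment matrix $V$ of the gradients is replaced by at most a constant times $V+\tau_\beta(V)I$, plus two small terms. The gradients may be adversarial, and neither side knows $V$ in advance (Theorem 1).
2. An absolute constant number of bits preserves every regret bound that is a positive, monotone, homogeneous, subadditive and concave function of $V$. The cost is a constant factor and an additive term independent of the horizon (Theorem 2).
3. In high dimension, no unbiased protocol can guarantee a substantially lower noise level. This holds for every spectrum, even if the server knows the gradient distribution and sends many bits per coordinate (Theorem 3).

The construction lets the server use its own second-moment matrix as side information, through binning (Wyner & Ziv, 1976). Davies et al. (2021) and Mayekar et al. (2020) use side information in distributed learning, but theirs is a guess of the vector being sent. We also use rejection sampling from shared randomness (Harsha et al., 2010), debiasing by a random level (Rhee & Glynn, 2015), a log-determinant potential (Hazan et al., 2007), and a maximal-determinant position in the manner of Lewis (1979). The lower bound measures information by cell centroids, as in Barnes et al. (2019), and bounds it by Fourier analysis.

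**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_Q^2=x^\top Qx$, and $\preceq$ is the semidefinite order. $C$ denotes absolute constants, which may differ between occurrences.

## 2 Preliminaries

### 2.1 Online Learning

In round $t$, a learner on the server chooses $w_t$ in a compact convex set $\mathcal S$. The server sends weights $\hat w_t$, which may be a quantized version of $w_t$. A worker then obtains a subgradient $g_t$ of the loss $f_t$ at $\hat w_t$. The regret is

$$R(T)=\sum_{t=1}^Tf_t(\hat w_t)-\min_{u\in\mathcal S}\sum_{t=1}^Tf_t(u).$$

### 2.2 Adaptive Regret Bounds

We consider learners that guarantee, for all input vectors $z_1,\dots,z_T$ and all $u\in\mathcal S$,

$$\sum_t\langle z_t,w_t-u\rangle\le\Phi\Big(\sum_tz_tz_t^\top\Big).\tag{1}$$

We say that $\Phi$ is of *AdaGrad type* if, on positive semidefinite matrices:

- (**B1**) $\Phi$ is monotone, $\Phi(V)>0$ for $V\ne0$, and $\Phi(cV)=\sqrt c\,\Phi(V)$ for $c\ge0$;
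- (**B2**) $\Phi(V+W)\le\Phi(V)+\Phi(W)$;
- (**B3**) $\Phi$ is concave.

It is *balanced* if also $\det W\le(\Phi(W)/\Phi(I))^{2d}$ for all $W\succeq0$.

Let $\mathcal H$ be a convex set of positive definite matrices of trace at most 1 that contains $I/d$. By Lemma 2, the function

$$\Phi_{\mathcal H}(V)=\inf_{H\in\mathcal H}\sqrt{\operatorname{tr}(VH^{-1})}$$

is of AdaGrad type and balanced. Up to diameter factors, this family contains:

- $\sum_i\sqrt{V_{ii}}$, the bound of diagonal AdaGrad;
- $\operatorname{tr}V^{1/2}$, the bound of full-matrix AdaGrad (Duchi et al., 2011);
- the bound of one-sided Shampoo, obtained from matrices $H\otimes I$ (Xie et al., 2025).

RMSProp with a fixed averaging parameter can have linear regret (Reddi et al., 2018), so it is not among these learners.

### 2.3 Gradient Quantization

Once $g_t$ is fixed, fresh randomness is drawn and shared by both sides. The server sends a fixed-length *control message*, and the worker returns a fixed-length *reply*. The worker has no memory: its reply depends only on $t$, $g_t$, and this round's messages and randomness. The server decodes a vector $\tilde g_t$, using everything it has seen, and feeds it to the learner.

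The protocol is *unbiased* if the conditional mean of $\tilde g_t$, given the past and $g_t$, is $g_t$. We write

$$V_T=\mathbf E\sum_{t\le T}g_tg_t^\top,\qquad \tilde V_T=\sum_{t\le T}\tilde g_t\tilde g_t^\top .$$

## 3 Properties of Quantized Gradients

### 3.1 Assumptions

We assume that (**A1**) each $f_t$ is convex; (**A2**) $\|g_t\|\le G$ for a known $G$; and (**A3**) $T\le2^{2^d}$. The last assumption only ensures that one exponent fits in $O(d)$ bits. The loss $f_t$ may depend on all earlier rounds and on $\hat w_t$.

### 3.2 Quantization with Side Information

The basic step encodes one vector with an error proportional to a norm that only the server knows.

**Proposition 1.** *Let $\beta\ge1$ and $0<\epsilon\le1/16$. Suppose the server knows a matrix $A$ with $I\preceq A\preceq2^{d+1}I$ and $\det A\le4^{\beta d}$. Suppose the worker knows $g$ with $1/2<\|g\|\le1$, and put $\rho=\|g\|_{A^{-1}}$. With a control message and a reply of at most $(\beta+2\log_2(1/\epsilon)+C)d$ bits each, the server obtains $\tilde g$ such that*

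$$\mathbf E\tilde g=g,\qquad \mathbf E\tilde g\tilde g^\top\preceq C\Big(gg^\top+\frac{\epsilon\rho^2}{d}I\Big),\qquad \mathbf P\big(\|\tilde g\|_{A^{-1}}\ge\rho/2\big)\ge\frac1C .$$

The control message identifies a random vector $v\sim\mathcal N(0,A^{-1})$, from which the worker estimates $\rho$. The worker then rounds $g$ at about this scale and sends a hash of the result. The server searches an ellipsoid shaped by $A$ for that hash.

### 3.3 Second Moments of Quantized Gradients

The server applies Proposition 1 with $A=I+\tilde V_{t-1}/s_t$, where $s_t$ is essentially the current water level. A gradient in an unfamiliar direction is decoded poorly, but it enlarges $A$ in that direction. A potential argument bounds the total cost of such rounds.

**Theorem 1.** *Assume **A2** and **A3**, and let $\beta\ge1$. There is an unbiased protocol whose control messages and replies have at most $(\beta+2\log_2\beta+C)d$ bits each, such that*

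$$\mathbf E\tilde V_T\preceq C\Big[V_T+\big(\tau_\beta(V_T)+2^{-d}\operatorname{tr}V_T+G^2\big)I\Big].\tag{2}$$

White noise proportional to $\|g_t\|^2$ has a level proportional to the average eigenvalue of $V_T$. The water level can be far lower. Suppose the eigenvalues are $\lambda i^{-a}$ with $a>1$. Their average is at least $\lambda/d$. On the other hand,

$$\sum_i\log_2\big(1+(d/i)^a\big)\le d(1+a\log_2e),$$

so $\tau_{a+1}(V_T)\le\lambda d^{-a}$, the *smallest* eigenvalue.

### 3.4 Regret with Quantized Gradients

**Theorem 2.** *Assume **A1** and **A3**. Let the learner satisfy (1) with $\Phi$ of AdaGrad type, and let $\Phi(g_tg_t^\top)\le G_\Phi$ for a known $G_\Phi$. There is an unbiased protocol with control messages and replies of $Cd$ bits such that*

$$\mathbf ER(T)\le C\,\Phi(V_T)+C\,d\,G_\Phi+\mathbf E\sum_t\langle g_t,\hat w_t-w_t\rangle .\tag{3}$$

*If $\Phi$ is balanced and **A2** holds, the protocol of Theorem 1 with $\beta=1$ works unchanged, with $G\Phi(I)$ in place of $dG_\Phi$.*

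The last term of (3) comes from weight quantization. It also appears with exact gradients, and it is zero when $\hat w_t=w_t$. In that case, let $D_\infty$ and $D$ be the $\ell_\infty$ and Euclidean diameters of $\mathcal S$. One and the same quantizer gives

$$\mathbf ER(T)\le CD_\infty\Big(\sum_i\sqrt{(V_T)_{ii}}+dG\Big)\quad\text{and}\quad \mathbf ER(T)\le CD\big(\operatorname{tr}V_T^{1/2}+dG\big)$$

for diagonal and full-matrix AdaGrad, respectively. No distribution is assumed, and gradient quantization leaves no error floor. Order $d$ bits are needed in general, already on the Euclidean ball (Mayekar & Tyagi, 2020).

For the diagonal bound there is a much simpler method: scale the grid by the $\ell_1$ norm, as in pyramid quantization (Fischer, 1986).

**Proposition 2.** *Round $g_t\neq0$ stochastically and coordinatewise to $\Delta_t\mathbb Z^d$, where $\Delta_t$ is the least power of two with $\Delta_t\ge\|g_t\|_1/d$. The result can be encoded in linear time by $4d$ bits and the exponent of $\Delta_t$, and*

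$$\sum_i\sqrt{(\mathbf E\tilde V_T)_{ii}}\le2\sum_i\sqrt{(V_T)_{ii}} .$$

### 3.5 Optimality of the Water Level

One might hope to remove the white noise from (2), since the server can learn the covariance and describe part of it to the worker. The next theorem rules this out.

**Theorem 3.** *Let $b,m$ be positive integers, $K\ge1$, and $\Sigma_0\succ0$ with $\|\Sigma_0\|=1$. Put $\tau=\tau_{b+3}(\Sigma_0)$ and $L=\log_2(2mK/\tau)$, and assume $d\ge CKmL$.*

*Consider an unbiased protocol with replies of $bd$ bits, in which the server sends $md$ bits per round, weights included. The server may know the gradient distribution. Suppose that, for some $T$ and $\sigma$,*

$$\mathbf E\tilde V_T\preceq T(KS+\sigma^2I)$$

*whenever the $g_t$ are i.i.d. with $\|g_t\|^2\le12\operatorname{tr}\Sigma_0$ and $S:=\mathbf Eg_tg_t^\top\preceq\Sigma_0$. Then*

$$\sigma^2\ge\frac{\tau_{b+3}(\Sigma_0)}{CmL}.$$

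To compare with Theorem 1, let $b$ exceed a suitable constant, $m\ge b$, and $T\ge G^2/\tau$. On these inputs the two small terms of (2) are at most $T\tau$. Theorem 1 therefore attains $K=C$ and $\sigma^2\le C\tau_{b-O(\log b)}(\Sigma_0)$. By Lemma 1, the lower bound is at least $\tau_{b+O(\log(mL))}(\Sigma_0)$. Up to a constant factor, the two results differ by $O(\log(mL))$ bits per coordinate.

## 4 Conclusion

For memoryless workers, the best unbiased gradient quantization acts on second moments like white noise at the water level, up to the gap just described. This noise is small enough that a constant bit-width preserves every AdaGrad-type regret bound.

Three limitations remain. The server's computation in Theorem 1 is exponential in $d$. The additive term in (3) grows with $d$. Finally, we do not reduce the error caused by weight quantization.

## A Lemmas

**Lemma 1.** *The function $\tau_\beta$ is monotone, positively homogeneous and concave. Moreover, $\tau_{\beta+1}(V)\le\tau_\beta(V)/4$ and $\tau_{\beta+1}(V+aI)\le\tau_\beta(V)+a$ for $a\ge0$.*

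*Proof.* Monotonicity and homogeneity are immediate. The set $\{\tau_\beta\ge1\}=\{\det(I+V)\ge4^{\beta d}\}$ is convex, and $\tau_\beta(V)>0$ for $V\neq0$. Together with homogeneity, this gives concavity. The two inequalities follow from $I+4V/s\preceq4(I+V/s)$ and, for $s\ge a$, from $I+(V+aI)/s\preceq2(I+V/s)$. □

**Lemma 2.** *Let $\Phi$ be of AdaGrad type.*

*(a) For some $\Gamma\succ0$, the function $V\mapsto\Phi(\Gamma^{1/2}V\Gamma^{1/2})$ is balanced and equals 1 at $I$.*

*(b) If $\Phi$ is balanced and $\Phi(I)=1$, then $\tau_1(V)\le\Phi(V)^2$ and $\operatorname{tr}V\le7d^2\Phi(V)^2$.*

*(c) Each $\Phi_{\mathcal H}$ of Section 2.2 is of AdaGrad type and balanced.*

*Proof.* (a) By **B1** and **B2**, $|\Phi(V)-\Phi(W)|\le\|V-W\|^{1/2}\Phi(I)$. So $\Phi$ is continuous, and positivity and homogeneity make $\{\Phi\le1\}$ compact. Let $\Gamma$ maximize the determinant on this set. Then $\Phi(\Gamma)=1$, and homogeneity gives $\det W\le\Phi(W)^{2d}\det\Gamma$ for all $W\succeq0$.

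(b) For every $s>0$,

$$\det(I+V/s)\le\Phi(I+V/s)^{2d}\le\big(1+\Phi(V)/\sqrt s\big)^{2d}.$$

Taking $\sqrt s=\Phi(V)$ gives the first claim. Taking $\sqrt s=d\Phi(V)$ gives $1+\operatorname{tr}V/s\le e^2$, which implies the second.

(c) **B1** holds because $H\preceq I$. **B3** holds because $\Phi_{\mathcal H}^2$ is an infimum of linear functions. For **B2**, let $H=\theta H_1+(1-\theta)H_2$. Then

$$\operatorname{tr}((V+W)H^{-1})\le\operatorname{tr}(VH_1^{-1})/\theta+\operatorname{tr}(WH_2^{-1})/(1-\theta),$$

and we optimize over $\theta,H_1,H_2$. Finally, the AM–GM inequality gives

$$\operatorname{tr}(WH^{-1})\ge d(\det W/\det H)^{1/d}\ge d^2(\det W)^{1/d},$$

while $\Phi_{\mathcal H}(I)\le d$. □

The remaining lemmas serve Theorem 3. Write $\hat f(\omega)=\int f(x)e^{i\langle\omega,x\rangle}dx$, and let $\gamma_\Sigma$ be the density of $\mathcal N(0,\Sigma)$.

**Lemma 3.** *Let $Q:\mathbb R^d\to\{1,\dots,2^B\}$ and $\Sigma\succ0$. Put $f_y=\gamma_\Sigma\mathbf 1\{Q=y\}$ and $\Psi=\sum_y|\hat f_y|$. For $q\ge2$ and $\omega\sim\mathcal N(\omega_0,s^2I)$,*

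$$\mathbf E\Psi(\omega)^q\le2^B\det(I+qs^2\Sigma)^{-1/2}.$$

*Proof.* Let $1/p+1/q=1$. Beckner (1975) proved that $\|\hat f\|_q\le c_{q,d}\|f\|_p$, with equality for Gaussian densities.

Let $\nu=\gamma_{I/(qs^2)}$ and $F_y=(e^{i\langle\omega_0,\cdot\rangle}f_y)*\nu$. Then $|F_y|\le f_y*\nu$ and $\sum_y|\hat F_y|=\Psi(\omega_0+\cdot)\,\hat\nu$. The triangle inequality, Beckner's inequality and Hölder's inequality give

$$\|\Psi(\omega_0+\cdot)\hat\nu\|_q\le c_{q,d}\,2^{B/q}\Big(\sum_y\|f_y*\nu\|_p^p\Big)^{1/p}\le c_{q,d}\,2^{B/q}\|\gamma_\Sigma*\nu\|_p=2^{B/q}\|\hat\gamma_\Sigma\hat\nu\|_q .$$

Raise this to the power $q$ and divide by $(2\pi s^2)^{d/2}$. □

The next lemma is a pointwise relative of the Fisher information bounds of Bobkov et al. (2014).

**Lemma 4.** *Let $\varphi_y\ge0$ be finitely many functions on $\mathbb R$, each the Fourier transform of a finite complex measure on $[-\Omega,\Omega]$. If $\sum_y\varphi_y\le M$ everywhere, then*

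$$\sum_{y:\ \varphi_y(0)>0}\frac{\varphi_y'(0)^2}{\varphi_y(0)}\le10\,\Omega^2M .$$

*Proof.* Bernstein's inequality states that $\|\varphi'\|_\infty\le\Omega\|\varphi\|_\infty$ for such transforms (Boas, 1954). Applying it to all signed sums gives $\sum_y|\varphi_y^{(k)}(s)|\le\Omega^kM$ for every $s$ and $k$. Put

$$H_y=\max_{|s|\le1/\Omega}|\varphi_y''(s)|\le|\varphi_y''(0)|+\int_{-1/\Omega}^{1/\Omega}|\varphi_y'''| .$$

Then $\sum_yH_y\le3\Omega^2M$.

Since $\varphi_y(\pm s)\ge0$, we have $|\varphi_y'(0)|\le\varphi_y(0)/s+H_ys/2$ for $0<s\le1/\Omega$. Choose $s=\min\{1/\Omega,\sqrt{2\varphi_y(0)/H_y}\}$. This gives $\varphi_y'(0)^2/\varphi_y(0)\le2H_y+4\Omega^2\varphi_y(0)$, and we sum over $y$. □

**Lemma 5.** *Let $Q$ take $2^{bd}$ values, and let $0\prec\Sigma'\preceq I$ satisfy $\det(I+\Sigma'/\tau)\ge4^{(b+2)d}$. Let $0<\delta\le1/2$, $0<\ell\le d/2$ and $h=\ell/(\delta\tau)$, and assume*

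$$2(1+9h)^{r/2}\,2^{-\ell}\le\delta^2 .\tag{4}$$

*Let $U\in\mathbb R^{d\times r}$ have i.i.d. $\mathcal N(0,h/d)$ entries. Given $U$, let $x\sim\mathcal N(0,(\Sigma'^{-1}+UU^\top)^{-1})$, and let $J$ be the covariance matrix of $\mathbf E[U^\top x\mid Q(x)]$. Then*

$$\mathbf P_U\big(\|U\|^2\le9h\ \text{ and }\ \lambda_{\min}(J)>100\delta\big)\le2^{-rd}.$$

*Proof.* Define $f_y$ and $\Psi$ as in Lemma 3 with covariance $\Sigma'$. Put $q=d/\ell$ and $\Omega=\sqrt\delta$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^r$, and let $\nu_U(d\theta)=\Psi(U\theta)^q\mu(d\theta)$.

*Step 1: some direction has almost no high frequencies.* Let $\mathcal T$ be the set of tuples $(\theta_1,\dots,\theta_r)$ in which each $\theta_i$ is at distance more than $\Omega$ from the span of its predecessors.

Fix such a tuple. Given $U\theta_1,\dots,U\theta_{i-1}$, the vector $U\theta_i$ is Gaussian with covariance $s^2I$, where $qs^2\ge\delta h/\ell=1/\tau$. Applying Lemma 3 $r$ times gives $\mathbf E\prod_i\Psi(U\theta_i)^q\le2^{-2dr}$. By Fubini's theorem and Markov's inequality, $\nu_U^{\otimes r}(\mathcal T)<2^{-dr}$ except with probability $2^{-dr}$.

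When this inequality holds, some unit vector $v\in\mathbb R^r$ satisfies

$$\nu_U\{|\langle\theta,v\rangle|>\Omega\}<2^{-d}.\tag{5}$$

Otherwise, choose the $\theta_i$ one at a time, each time taking $v$ orthogonal to the earlier ones. This would give $\nu_U^{\otimes r}(\mathcal T)\ge2^{-dr}$.

*Step 2: this direction carries little information.* Assume (5) and $\|U\|^2\le9h$. Let $Z=\det(I+U^\top\Sigma'U)^{1/2}\le(1+9h)^{r/2}$, and define

$$p_y(s)=Z\int f_y(z)e^{-\|U^\top z-sv\|^2/2}dz=Z\int\hat f_y(U\theta)e^{-is\langle\theta,v\rangle}\mu(d\theta).$$

The density of $x$ is $Z\gamma_{\Sigma'}(z)e^{-\|U^\top z\|^2/2}$. Hence

$$p_y(0)=\mathbf P(Q(x)=y),\qquad p_y'(0)=\mathbf E\big[\langle Uv,x\rangle\mathbf 1\{Q(x)=y\}\big],\qquad v^\top Jv=\sum_y\frac{p_y'(0)^2}{p_y(0)}.$$

Also, $\sum_yp_y(s)=\exp\big(-s^2v^\top(I+U^\top\Sigma'U)^{-1}v/2\big)\le1$.

Let $E_y(s)$ be the part of the $\theta$-integral over $|\langle\theta,v\rangle|>\Omega$. It is real by symmetry. Both $|E_y|$ and $|E_y'|$ are at most

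$$e_y=Z\int_{|\langle\theta,v\rangle|>\Omega}(1+|\langle\theta,v\rangle|)\,|\hat f_y(U\theta)|\,\mu(d\theta).$$

Hölder's inequality, (5) and (4) give $\sum_ye_y\le2Z\,2^{-d/q}\le\delta^2$.

The functions $\varphi_y=p_y-E_y+e_y$ satisfy the hypotheses of Lemma 4 with $M=3/2$. We treat two kinds of cells separately.

- If $p_y(0)>e_y$, then $0<\varphi_y(0)\le3p_y(0)$. So $p_y'(0)^2/p_y(0)\le6\varphi_y'(0)^2/\varphi_y(0)+2e_y$. These cells contribute at most $90\delta+2\delta^2$.
- The other cells have total probability at most $\delta^2$. The Gaussian variable $\langle Uv,x\rangle$ has variance at most 1. By Jensen's inequality and Cauchy–Schwarz, these cells contribute at most $\sqrt3\,\delta$.

Thus $v^\top Jv\le100\delta$. □

## B Proofs

### B.1 Proof for Proposition 1

*Grids.* For $k\ge0$, let $\Delta_k=2^{-k}\sqrt{\epsilon/d}$ and $[x]_k=\Delta_k\lfloor x/\Delta_k\rfloor$, coordinatewise. Then $\|x-[x]_k\|_{A^{-1}}\le2^{-k}/4$. Define

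$$k(x)=\min\{k\ge0:\ \|[x]_k\|_{A^{-1}}\ge2^{-k}\},\qquad k^*=k(g).$$

Minimality of $k^*$, or $\rho\le1$ when $k^*=0$, gives

$$\tfrac34\,2^{-k^*}\le\rho\le\tfrac52\,2^{-k^*}.\tag{6}$$

Since $\rho^2\ge2^{-d-3}$, it follows that $k^*\le d+3$. The server's list at level $k$ is

$$\mathcal L_k=\{z\in\Delta_k\mathbb Z^d:\ k(z)=k,\ \|z\|_{A^{-1}}\le3\cdot2^{-k}\}.$$

The grids are nested, so whether $k(x)=k$ depends only on $[x]_k$. Together with (6), this shows that **$[g]_k\in\mathcal L_k$ if and only if $k=k^*$.**

The cubes $z+[0,\Delta_k)^d$, for $z\in\mathcal L_k$, are disjoint and lie in the $A^{-1}$-ball of radius $3.25\cdot2^{-k}$. The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence

$$|\mathcal L_k|\le\Lambda:=2^{\beta d}(16/\sqrt\epsilon)^d .$$

Set $B=\lceil\log_2(2^{12}\,4^{d+1}d^3\Lambda/\epsilon)\rceil$.

*Control message.* The shared randomness contains $\lceil2^{(\beta+1)d}\rceil$ independent vectors $v_i\sim\mathcal N(0,I)$. The server accepts each $v_i$ with probability $\exp(-v_i^\top(A-I)v_i/2)$. It sends the index of the first accepted vector, or index 1 if there is none. Call the chosen vector $v$.

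Each trial succeeds with probability $(\det A)^{-1/2}\ge2^{-\beta d}$, so all trials fail with probability at most $e^{-2^d}$. Given success, $v\sim\mathcal N(0,A^{-1})$, and so $\langle v,g\rangle\sim\mathcal N(0,\rho^2)$.

The worker lets $\hat k$ be the element of $\{0,\dots,d+3\}$ nearest to $-\log_2|\langle v,g\rangle|$. By (6), on success $|\hat k-k^*|\le2+|\log_2|N||$ for a standard normal $N$. Hence $\mathbf E(\hat k-k^*)^2\le C$.

*Reply.* The shared randomness also contains an integer $a$ with law $\pi_a\propto1/(1+a^2)$, and a uniformly random function $\chi$ from grid points to $\{0,1\}^B$. Put $k=\hat k+a$. The worker sends $\hat k$. If $k\ge0$, it also sends $\chi([g]_k)$ and a vector $\xi\in\{0,1\}^d$ of independent bits with mean $(g-[g]_k)/\Delta_k$. Both messages meet the stated length.

*Decoder.* If $k<0$, the server outputs 0. Otherwise it outputs

$$\tilde g=\frac1{\pi_a}\sum_{z\in\mathcal L_k}\zeta_z\,(z+\Delta_k\xi),\qquad \zeta_z=\frac{\mathbf 1\{\chi(z)=\chi([g]_k)\}-2^{-B}}{1-2^{-B}} .$$

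*Mean.* Condition on $(\hat k,a,\xi)$. We have $\zeta_{[g]_k}=1$. All other $\zeta_z$ are independent, with mean zero and variance at most $2^{1-B}$. The conditional mean of $\tilde g$ is therefore

$$\pi_a^{-1}\mathbf 1\{k=k^*\}\,([g]_k+\Delta_k\xi).$$

Averaging over $\xi$ and then over $a$ gives $g$.

*Second moment.* The term $z=[g]_k$ contributes at most

$$\mathbf E\big[1/\pi_{k^*-\hat k}\big]\Big(gg^\top+\frac{\Delta_{k^*}^2}{4}I\Big)\preceq C\Big(gg^\top+\frac{\epsilon\rho^2}dI\Big).$$

For $z\in\mathcal L_k$ we have $\|z+\Delta_k\xi\|_{A^{-1}}^2\le11\cdot4^{-k}$. Since $A\preceq2^{d+1}I$, the other terms contribute a matrix of norm at most

$$\sum_{k\ge0}\mathbf E\big[1/\pi_{k-\hat k}\big]\,2^{1-B}\Lambda\cdot11\cdot4^{-k}\,2^{d+1}\le Cd^2\,2^{d+1-B}\Lambda\le\frac{C\epsilon}{d\,2^{d+1}}\le\frac{C\epsilon\rho^2}{d}.$$

*Small-ball bound.* By Jensen's inequality, $\mathbf P(k=k^*)=\mathbf E\pi_{k^*-\hat k}\ge1/C$. On this event, (6) gives $\|[g]_k+\Delta_k\xi-g\|_{A^{-1}}\le\rho/3$.

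The remaining terms of $\pi_a\tilde g$ have a sum whose expected squared $A^{-1}$-norm is at most $2^{1-B}\Lambda\cdot11\cdot4^{-k^*}\le\rho^2/72$. With conditional probability at least $1/2$, this sum has norm at most $\rho/6$. Then $\|\tilde g\|_{A^{-1}}\ge\rho/2$, because $\pi_a\le1$. □

### B.2 Proof for Theorem 1

*The protocol.* If $0<\|g_t\|<G/t$, the worker replaces $g_t$ by $(G/t)g_t/\|g_t\|$ with probability $t\|g_t\|/G$, and by 0 otherwise. In all other cases it keeps $g_t$. Call the result $g_t'$. This step is unbiased, and

$$\mathbf E\sum_tg_t'g_t'^\top\preceq V_T+2G^2I .$$

The worker sends a flag for $g_t'=0$, in which case $\tilde g_t=0$. Otherwise it sends the integer $e\in[0,\log_2t]$ for which $2^e\|g_t'\|/G\in(1/2,1]$. By **A3**, this takes $O(d)$ bits. The server sets

$$s_t=G^2+\tau_{\beta+1}(\tilde V_{t-1})+2^{-d}\operatorname{tr}\tilde V_{t-1},\qquad A_t=I+\tilde V_{t-1}/s_t .$$

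The two sides apply Proposition 1 to the rescaled vector, with parameters $\beta+1$ and $\epsilon=c/\beta$, where $c$ is a small absolute constant. The server then undoes the scaling. The hypotheses on $A_t$ hold by the choice of $s_t$, and the messages have the stated length.

Let $C_0$ be the constant in Proposition 1, and put $\rho_t=\|g_t'\|_{A_t^{-1}}$. Then

$$W:=\mathbf E\tilde V_T\preceq C_0V_T+(2C_0G^2+\sigma^2)I,\qquad \sigma^2:=\frac{C_0\epsilon}d\sum_t\mathbf E\rho_t^2<\infty.\tag{7}$$

*The potential.* Let $F(V,s)=s\ln\det(I+V/s)$, which is nondecreasing in $s$. The matrix determinant lemma gives

$$F(\tilde V_t,s_t)-F(\tilde V_{t-1},s_t)=s_t\ln\big(1+\|\tilde g_t\|^2_{A_t^{-1}}/s_t\big).$$

We have $\rho_t^2\le G^2\le s_t$. By the small-ball bound, the conditional expectation of this increment is at least $\rho_t^2/(8C_0)$.

Since $s_t$ is nondecreasing, the increments sum to at most $F(\tilde V_T,s_{T+1})\le(\beta+1)d\,s_{T+1}\ln4$. Thus $\sigma^2\le C\epsilon\beta\,\mathbf Es_{T+1}$. Choose $c$ so that

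$$\sigma^2\le\tfrac13\mathbf Es_{T+1}.$$

*Closing the bound.* By Lemma 1, Jensen's inequality, (7) and $d2^{-d}\le1/2$,

$$\begin{aligned}\mathbf Es_{T+1}&\le G^2+\tau_{\beta+1}(W)+2^{-d}\operatorname{tr}W\\&\le G^2+C_0\tau_\beta(V_T)+C_02^{-d}\operatorname{tr}V_T+\tfrac32(2C_0G^2+\sigma^2).\end{aligned}$$

The last two displays give $\sigma^2\le C(G^2+\tau_\beta(V_T)+2^{-d}\operatorname{tr}V_T)$. Substituting into (7) proves (2). □

### B.3 Proof for Theorem 2

We use the auxiliary-sequence device of Nemirovski et al. (2009). For the analysis only, let $w_t'$ be the iterates of a second copy of the learner, run on the inputs $g_t-\tilde g_t$. By convexity, for every $u\in\mathcal S$,

$$\begin{aligned}f_t(\hat w_t)-f_t(u)\le{}&\langle\tilde g_t,w_t-u\rangle+\langle g_t-\tilde g_t,w_t'-u\rangle\\&+\langle g_t-\tilde g_t,w_t-w_t'\rangle+\langle g_t,\hat w_t-w_t\rangle .\end{aligned}$$

After summing over $t$, (1) bounds the first two terms uniformly in $u$. The third term has mean zero. Unbiasedness gives $\mathbf E\sum_t(g_t-\tilde g_t)(g_t-\tilde g_t)^\top\preceq\mathbf E\tilde V_T$. By **B1** and **B3**,

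$$\mathbf ER(T)\le2\Phi(\mathbf E\tilde V_T)+\mathbf E\sum_t\langle g_t,\hat w_t-w_t\rangle .\tag{8}$$

Suppose first that $\Phi$ is balanced, and normalize it so that $\Phi(I)=1$. Theorem 1 with $\beta=1$, together with **B2** and Lemma 2(b), gives

$$\Phi(\mathbf E\tilde V_T)\le C\Big(\Phi(V_T)+\sqrt{\tau_1(V_T)}+\sqrt{2^{-d}\operatorname{tr}V_T}+G\Big)\le C\big(\Phi(V_T)+G\big).$$

Undoing the normalization proves the second assertion.

In general, take $\Gamma$ from Lemma 2(a). Run the protocol on $\Gamma^{-1/2}g_t$, and multiply its outputs by $\Gamma^{1/2}$. Lemma 2(b), applied to rank-one matrices, gives $\|\Gamma^{-1/2}g_t\|\le3dG_\Phi$. The balanced case therefore applies with $G=3dG_\Phi$. □

### B.4 Proof for Proposition 2

The rounded integer vector has $\ell_1$ norm at most $\|g_t\|_1/\Delta_t+d\le2d$. Write each magnitude in unary, followed by a terminator and a sign. This takes at most $4d$ bits.

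Rounding adds variance at most $\Delta_t^2/4\le\|g_t\|_1^2/d^2$ to each coordinate. Hence

$$\sum_i\sqrt{(\mathbf E\tilde V_T)_{ii}}\le\sum_i\sqrt{(V_T)_{ii}}+\Big(\sum_t\mathbf E\|g_t\|_1^2\Big)^{1/2}.$$

By Minkowski's inequality, the last term is at most $\sum_i\sqrt{(V_T)_{ii}}$. □

### B.5 Proof for Theorem 3

*Parameters.* Put

$$K_1=5000K,\quad r=2m+2,\quad n=\lceil12rK_1\rceil,\quad \delta=\frac1{1200K_1},\quad \ell=C_1mL,\quad h=\frac{\ell}{\delta\tau}.$$

Here $\tau<1$, and $\log_2(1+9h)\le\log_2C_1+2L+C$. So (4) holds when $C_1$ is a large enough absolute constant. The assumption on $d$ ensures that $\ell\le d/2$, $nL\le d$ and $2e^{-d/2}\le1/(3K_1)$.

*The hard distribution.* Draw $U\in\mathbb R^{d\times n}$ with i.i.d. $\mathcal N(0,h/d)$ entries, and let $\Sigma=(\Sigma_0^{-1}+UU^\top)^{-1}$. Then $\Sigma\preceq\Sigma_0$ and $U^\top\Sigma U\preceq I$. Given $U$, draw independent $x_t\sim\mathcal N(0,\Sigma)$, and set

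$$g_t=x_t\,\mathbf 1\{\|x_t\|^2\le12\operatorname{tr}\Sigma_0\}.$$

Truncation has probability at most $1/12$. By Cauchy–Schwarz, $S=\mathbf E[g_tx_t^\top\mid U]$ satisfies $\Sigma/2\preceq S\preceq\Sigma$.

For a set $\mathcal I$ of columns, let $\Sigma_{-\mathcal I}$ be defined like $\Sigma$ with those columns omitted. It is independent of $U_{\mathcal I}$, and $\Sigma_0-\Sigma_{-\mathcal I}$ is positive semidefinite of rank at most $n$. Eigenvalue interlacing gives

$$\det(I+\Sigma_{-\mathcal I}/\tau)\ge4^{(b+3)d}(1+1/\tau)^{-n}\ge4^{(b+2)d}.\tag{9}$$

For a column $u_i$, we have $u_i^\top\Sigma u_i=X_i/(1+X_i)$, where $X_i=u_i^\top\Sigma_{-i}u_i$. Given $\Sigma_{-i}$, (9) and the AM–GM inequality show that $\mathbf EX_i\ge h\tau\ge2$. Also $\mathbf EX_i^2\le3(\mathbf EX_i)^2$. The Paley–Zygmund inequality gives $\mathbf P(X_i\ge1)\ge1/12$. Therefore

$$\mathbf E\operatorname{tr}(U^\top SU)\ge n/48 .\tag{10}$$

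*The information in one reply.* Fix a round and its randomness, including the worker's private coins. Each of the $2^{md}$ possible server messages determines a map $Q$ from $x_t$ to the reply. This list of maps does not depend on $U$. Let $J_Q$ be the covariance of $\mathbf E[U^\top x_t\mid Q(x_t)]$ given $U$, so that $0\preceq J_Q\preceq I$.

Apply Lemma 5 to each $Q$ and each set $\mathcal I$ of $r$ columns, conditionally on the other columns. Its determinant hypothesis is (9). We also use $\mathbf P(\|U\|^2>9h)\le e^{-d/2}$ (Davidson & Szarek, 2001). Outside an event of probability at most

$$2^{md}n^r2^{-rd}+e^{-d/2}\le2e^{-d/2},$$

every $r\times r$ principal submatrix of every $J_Q$ has smallest eigenvalue at most $100\delta$.

We now apply restricted invertibility (Spielman & Srivastava, 2012, Theorem 2 with $\epsilon=1/2$) to $J_Q^{1/2}$. It implies that an $n\times n$ matrix $0\preceq J\preceq I$ with $\operatorname{tr}J\ge4r$ has an $r\times r$ principal submatrix whose smallest eigenvalue exceeds $\operatorname{tr}J/(4n)$. Outside the exceptional event, therefore, $\operatorname{tr}J_Q\le4r+400\delta n$ for every $Q$. It follows that

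$$\mathbf E\max_Q\operatorname{tr}J_Q\le4r+400\delta n+2ne^{-d/2}\le n/K_1 .\tag{11}$$

*Conclusion.* Let $\bar x_t$ be the conditional mean of $x_t$ given $U$, the past, and this round's randomness and messages. The server selects $Q$ without seeing $x_t$. So (11) gives $\mathbf E\|U^\top\bar x_t\|^2\le n/K_1$, however the selection depends on $U$. By (10), unbiasedness and Cauchy–Schwarz,

$$\frac n{48}\le\mathbf E\langle U^\top\tilde g_t,U^\top x_t\rangle=\mathbf E\langle U^\top\tilde g_t,U^\top\bar x_t\rangle\le\Big(\mathbf E\|U^\top\tilde g_t\|^2\cdot\frac n{K_1}\Big)^{1/2}.$$

Hence $\mathbf E\|U^\top\tilde g_t\|^2\ge2Kn$ in every round.

On the other hand, apply the assumed guarantee for each value of $U$. It bounds the average of this quantity over $t$ by

$$K\,\mathbf E\operatorname{tr}(U^\top SU)+\sigma^2\,\mathbf E\operatorname{tr}(U^\top U)\le Kn+\sigma^2nh .$$

Thus $\sigma^2\ge K/h=K\delta\tau/\ell\ge\tau/(CmL)$. □
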